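# LOCAL CONVERGENCE OF THE REGULARIZING LEVENBERG-MARQUARDT SCHEME FOR SEMILINEAR BACKWARD PARABOLIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We apply the regularizing Levenberg-Marquardt scheme to recover the initial state of a semilinear parabolic equation from a noisy final state. Such problems are exponentially ill-posed, and the tangential cone condition can fail for them in every $L^r$ data norm. We prove that the unmodified scheme, stopped by the discrepancy principle, nevertheless converges from every initial guess that is close enough to the solution in a suitable Sobolev space. No source condition is needed, and the rates in weaker Sobolev norms are of optimal order. The result covers reaction-diffusion systems and the Kuramoto-Sivashinsky equation on any interval of existence. It covers regular periodic Navier-Stokes flows when the final time multiplied by the maximal strain rate is less than $\frac12\log 2$. We deduce it from a local convergence theorem for smooth maps from a Hilbert space into a Banach space, in which the cone condition is required only up to a small displacement of the argument.

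**Key words.** Nonlinear inverse problems, Levenberg-Marquardt scheme, discrepancy principle, backward parabolic equations, Navier-Stokes equations, logarithmic convexity

**AMS subject classifications.** 65J15, 65J20, 35R25, 35K58

## 1. Introduction.

We are concerned with the ill-posed equation
$$F(x)=y, \tag{1.1}$$
where $F:D(F)\subset\mathcal X\to\mathcal Y$ acts from a Hilbert space into a Banach space. Our main example is the map $F(x)=u(T)$ defined by a semilinear parabolic equation
$$u'+Lu=f(u)\quad\text{on }(0,T),\qquad u(0)=x. \tag{1.2}$$
Solving (1.1) then means recovering the past of a dissipative system from a measurement of its present state.

The regularizing Levenberg-Marquardt scheme was introduced in Hilbert spaces by Hanke [7]. He proved local convergence under the condition
$$\|F(\bar x)-F(x)-F'(x)(\bar x-x)\|\le C\|\bar x-x\|\,\|F(\bar x)-F(x)\|, \tag{1.3}$$
and later obtained optimal rates under a stronger one [8]. Jin [12] extended the scheme to Banach spaces under the tangential cone condition of [9],
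$$\|F(\bar x)-F(x)-F'(x)(\bar x-x)\|\le\eta\|F(\bar x)-F(x)\|, \tag{1.4}$$
with $\eta<1/3$. General convex penalties were treated in [13]. Other analyses of Newton-type methods assume invariance of the range of $F'(x)$ [4, 14], Hölder stability [11], or a source condition such as $x_0-x^\dagger\in\mathcal R(F'(x^\dagger)^*)$ [2].

Condition (1.4) has been verified for several parabolic coefficient problems with interior data [15]. The backward problem is different. Already for $u_t=u_{\xi\xi}+u^2$, we will see that (1.4) fails for every $\eta<1$ in every $L^r$ norm, that the range of $F'(x)$ varies, and that Hölder stability is false. At $x^\dagger=0$ the source condition would force $x_0$ to be an entire function. Convergent methods for semilinear backward problems are known, see [10, 18] and the references therein, but they alter or truncate the equation, or minimize a nonconvex functional. We know of no convergence result without source conditions for a Newton-type iteration applied to the map $F$ itself.

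In this paper we prove such a result for the scheme of [7, 12], with Hilbert parameter space and with no change to the algorithm (Theorem 5.3). It holds for initial guesses near the solution. For reaction-diffusion systems and the Kuramoto-Sivashinsky equation, $T$ may be any time up to which the solution exists. For the periodic Navier-Stokes equations we need
$$2T\max_{0\le t\le T}\|\operatorname{sym}\nabla u^\dagger(t)\|_{L^\infty}<\log2, \tag{1.5}$$
where $u^\dagger$ is the true velocity. We do not know whether a restriction of this kind is necessary.

The proof has two parts. First, we apply logarithmic convexity both to the equation and to its adjoint. This shows that (1.3) becomes true once the argument of $F'(x)$ is displaced by a quadratically small vector. Second, we show that this weaker property suffices for convergence. It makes neither the error nor the residual monotone, so the arguments of [7, 12] do not apply. Instead, we attach to each step a nearby point at which the residual predicted by the linearization is almost attained. The subsequent steps treat this point as a solution until their targets return to about that level. An induction over these nested excursions controls the whole iteration. It gives finite termination, but not the logarithmic bound on the number of steps that [12] obtains from (1.4).

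Section 2 contains the logarithmic convexity estimates. Section 3 states the nonlinearity condition and the scheme, and shows that the scheme is well defined. Convergence is proved in Section 4, and Section 5 treats the backward problem.

## 2. Preliminaries.

All spaces are real. Let $L\ge1$ be a self-adjoint operator in a Hilbert space with inner product $(\cdot,\cdot)$. Let $H_a$, $a\in\mathbb R$, be the associated scale with norms $|w|_a=\|L^{a/2}w\|$. For $0\ne w\in H_1$ put $Q(w)=|w|_1^2/|w|_0^2\ge1$. By interpolation, for $m\ge1$,
$$Q(w)^{m/2}|w|_0\le|w|_m,\qquad |w|_0\le Q(w)^{m/2}|w|_{-m}. \tag{2.1}$$

We consider linear equations
$$w'+Lw=S(t)w+K(t)w, \tag{2.2}$$
where $S(t),K(t):H_1\to H_0$ are bounded, depend continuously on $t$, and satisfy
$$(Sw,w)=0,\qquad |(Sw,Lw)|\le\sigma|w|_1^2,\qquad |Kw|_0^2\le\kappa|w|_1^2+\kappa_0|w|_0^2 \tag{2.3}$$
for $w\in H_2$. By the variational theory [16], (2.2) is well posed in $H_0$, and $|w(t)|_0\le C|w(t')|_0$ for $t'\le t$. If $w(0)\in H_1$, then $w\in L^2(0,T;H_2)$ and $w'\in L^2(0,T;H_0)$. We assume
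$$(2\sigma+\kappa/2)\,T<\log2. \tag{2.4}$$

The next lemma uses the Dirichlet quotient method of [1, 3, 6]. What matters for us is the relation $b<2a$ between its exponents.

**LEMMA 2.1.** *Under (2.3) and (2.4) there are positive constants $T'<T$, $a<a_1$, $b$ and $C$, depending only on $\sigma,\kappa,\kappa_0,T$, with*
$$a_1T<1<bT',\qquad b<2a,$$
*and with the following property. Let $T_1\in\{T',T\}$, and let $w$ solve (2.2) on $[0,T_1]$ with $0\ne w(0)\in H_1$. Then $w$ never vanishes. With $D=\log(|w(0)|_0/|w(T_1)|_0)$ we have*
$$D\le CQ(w(0)),\qquad Q(w(T_1))\le C(1+\max\{D,0\}), \tag{2.5}$$
*and, for $0\le t\le T_1$,*
$$|w(t)|_0\le C|w(0)|_0\,e^{-a_1tD},\qquad |w(T_1-t)|_0\le C|w(T_1)|_0\,e^{btD}. \tag{2.6}$$

*Proof.* Fix $\gamma>2\sigma+\kappa/2$ with $e^{\gamma T}<2$. The functions $a_0(t)=\gamma/(e^{\gamma t}-1)$ and $b_0(t)=e^{\gamma t}a_0(t)$ are decreasing. They satisfy $ta_0(t)<1<tb_0(t)$ and $b_0(T)<2a_0(T)$. We can therefore choose $T'<T$, $a<a_1<a_0(T)$ and $b>b_0(T')$ with $b<2a$.

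As long as $w\ne0$, the function $Q=Q(w(t))$ satisfies
$$\tfrac12|w|_0^2\,Q'=-|(L-Q)w|_0^2+(Kw,(L-Q)w)+(Sw,Lw)\le\tfrac14|Kw|_0^2+\sigma|w|_1^2 .$$
Thus $Q'\le\gamma Q+\kappa_0/2$. With $\tilde Q=Q+\kappa_0/(2\gamma)$, the function $e^{-\gamma t}\tilde Q$ is therefore nonincreasing. Moreover $-(\log|w|_0)'=Q-(Kw,w)/|w|_0^2$, so for each $\epsilon>0$,
$$\big|(\log|w|_0)'+\tilde Q\big|\le\epsilon\tilde Q+C_\epsilon . \tag{2.7}$$
Since $\tilde Q$ stays bounded, $w$ cannot reach zero.

The function $I(t)=\int_0^t\tilde Q$ is concave in the variable $e^{\gamma t}$. Hence $I(t)\ge I(T_1)(e^{\gamma t}-1)/(e^{\gamma T_1}-1)$, which gives
$$I(t)\ge a_0(T_1)\,t\,I(T_1),\qquad I(T_1)-I(T_1-t)\le b_0(T_1)\,t\,I(T_1).$$
We also have $C^{-1}\tilde Q(T_1)\le I(T_1)\le C\tilde Q(0)$, and (2.7) gives $|D-I(T_1)|\le\epsilon I(T_1)+C_\epsilon T$. This proves (2.5). Now take $\epsilon$ so small that $(1-\epsilon)a_0(T)\ge(1+\epsilon)a_1$ and $(1+\epsilon)b_0(T')\le(1-\epsilon)b$. Integrating (2.7) over $[0,t]$ and over $[T_1-t,T_1]$ yields (2.6). $\square$

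## 3. The method.

In this section and the next, $F$ is a general operator, and the data satisfy
$$\|y^\delta-y\|\le\delta. \tag{3.1}$$
We write $B_\rho$ for the open ball of radius $\rho$ about a fixed solution $x^\dagger$ of (1.1).

**ASSUMPTION 3.1.** (a) $\mathcal X$ is a Hilbert space, $\mathcal Y$ is a Banach space, and $B_\rho\subset D(F)$.

(b) $F$ is twice Fréchet differentiable on $B_\rho$, $\|F'(x)\|\le C_1$ there, and $F''$ is bounded and uniformly continuous.

(c) There are $C_0>0$ and a nondecreasing function $\omega:[0,\infty)\to[0,C_0]$, with $\omega(t)/t$ nonincreasing and $\int_0^1\omega(t)\,dt/t<\infty$, such that for all distinct $x,\bar x\in B_\rho$ some $h\in\mathcal X$ satisfies
$$\|\bar x-x-h\|\le\omega\Big(\frac{\|F(\bar x)-F(x)\|}{\|\bar x-x\|}\Big)\|\bar x-x\|^2, \tag{3.2}$$
$$\|F(\bar x)-F(x)-F'(x)h\|\le C_0\|\bar x-x\|\,\|F(\bar x)-F(x)\|. \tag{3.3}$$

For $\omega=0$, part (c) is Hanke's condition (1.3). In general it says that the graphs of $F/\alpha$ deviate at most quadratically from their tangent spaces, uniformly in $\alpha>0$, as in Federer's characterization of positive reach [5]. If $\|\bar x-x\|\le e$ and $\|F(\bar x)-F(x)\|\le d$, then the right side of (3.2) is at most $\omega(d/e)e^2$. For $\bar x=x$ we take $h=0$.

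To define the scheme, fix $0<\mu<1$, $\tau>1/\mu$ and an initial guess $x_0$. Throughout this section we omit the superscript $\delta$ on the iterates and write
$$R(z)=\|y^\delta-F(z)\|,\quad g_n=y^\delta-F(x_n),\quad R_n=\|g_n\|,\quad q_n=\mu R_n,\quad A_n=F'(x_n).$$
The next iterate is $x_{n+1}=x_n+s_n$, where
$$s_n=\operatorname{argmin}\{\|s\|:\ \|g_n-A_ns\|\le q_n\}. \tag{3.4}$$
The iteration stops at the first index $n_\delta$ with $R_{n_\delta}\le\tau\delta$. We allow $\delta=0$. For every step that is taken,
$$0<(1-\mu)R_n\le\|A_ns_n\|\le2R_n. \tag{3.5}$$

We will see that (3.4) has a strictly feasible point. By the Lagrange multiplier rule, for any $1<r<\infty$ the step then minimizes $\frac1r\|g_n-A_ns\|^r+\frac\alpha2\|s\|^2$, where $\alpha>0$ is such that $\|g_n-A_ns_n\|=\mu R_n$. Thus (3.4) is the scheme of [12] for a Hilbert space $\mathcal X$ with quadratic penalty. It is the scheme of [7] when $\mathcal Y$ is a Hilbert space too.

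Assumption 3.1(c) passes from the nonlinear problem to the linearized one. The first lemma goes in the opposite direction.

**LEMMA 3.1.** *Let Assumption 3.1 hold. Let $x\in B_{\rho/2}$, $\|s\|\le\min\{\rho/4,1/(10C_0)\}$ and $F'(x)s\ne0$. Then there is $z\in B_\rho$ with*
$$\|z-x-s\|\le4C_0\|s\|^2,\qquad \|F(z)-F(x)-F'(x)s\|\le5C_0\|s\|\,\|F'(x)s\|.$$

*Proof.* Let $\zeta\in B_\rho$, $v\in\mathcal X$ and $\epsilon>0$. Apply Assumption 3.1(c) to $\zeta$ and $\zeta+tv$, and put $k=2(h-tv)/t^2$. For small $t$, Taylor's formula gives
$$\|k\|\le2C_0\|v\|^2,\qquad\|F''(\zeta)(v,v)-F'(\zeta)k\|\le2C_0\|v\|\,\|F'(\zeta)v\|+\epsilon. \tag{3.6}$$

For a large integer $J$ define a $C^1$ curve by $z(0)=x$, $z'(0)=s$ and $z''=-k_j$ on $(j/J,(j+1)/J)$. Here $k_j$ is given by (3.6) with $\zeta=z(j/J)$, $v=z'(j/J)$ and $\epsilon=1/J$. Put $G=F\circ z$. We claim that on each subinterval
$$\|z''\|\le8C_0\|s\|^2,\qquad\|G''\|\le9C_0\|s\|\,\|F'(x)s\|. \tag{3.7}$$

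Suppose this holds up to $j/J$. Then $\|z'\|\le2\|s\|$ and $\|G'\|\le2\|F'(x)s\|$ at $j/J$. The first bound on the next subinterval follows from (3.6), and it keeps the curve in $B_\rho$. On that subinterval $G''=F''(z)(z',z')-F'(z)k_j$. By (3.6) and Assumption 3.1(b), its norm is at most $8C_0\|s\|\|F'(x)s\|+o(1)$ as $J\to\infty$, uniformly in $j$. This proves (3.7) for large $J$. Integrating twice shows that $z=z(1)$ has the required properties. $\square$

From now on let $C_2=10C_0/\mu$ and $C_3=72C_2$. We consider only radii $\varepsilon>0$ with
$$C_3\varepsilon\le1/6,\qquad\varepsilon\le\rho/12. \tag{3.8}$$

**LEMMA 3.2.** *Let Assumption 3.1 and (3.8) hold. Let $x_n,z\in B_\rho$ satisfy $R_n>0$, $\|x_n-z\|\le2\varepsilon$ and $R(z)\le(1-C_3\varepsilon)q_n$. Then there is $h_n$ with*
$$\|h_n\|\le3\varepsilon,\qquad\|g_n-A_nh_n\|\le\tfrac12(q_n+R(z))<q_n. \tag{3.9}$$
*Consequently $s_n$ is defined, $\|s_n\|\le3\varepsilon$, and*
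$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\|s_n\|^2+8\varepsilon^2\omega(R_n/\varepsilon)\|s_n\|. \tag{3.10}$$

*Proof.* Since $\|F(z)-F(x_n)\|\le2R_n$, Assumption 3.1(c) provides $h_n$ with
$$\|z-x_n-h_n\|\le4\varepsilon^2\omega(R_n/\varepsilon),\qquad\|g_n-A_nh_n\|\le R(z)+C_2\varepsilon q_n .$$
As $q_n-R(z)\ge C_3\varepsilon q_n$, this gives (3.9). The vector $s_n$ is the projection of $0$ onto a closed convex set containing $h_n$, so $\langle s_n,h_n\rangle\ge\|s_n\|^2$. Expanding $\|x_n+s_n-z\|^2$ gives (3.10). $\square$

The last term in (3.10) is linear in $\|s_n\|$, so it could accumulate over many short steps. The following lemma excludes this and is the core of the analysis.

**LEMMA 3.3.** *Let Assumption 3.1 hold and let $0<\eta\le1$. There is $\varepsilon_1>0$, satisfying (3.8) and independent of the data, with the following property. Let $x_n,\dots,x_N\in B_{\rho/2}$ be consecutive iterates, let $0<\varepsilon\le\varepsilon_1$, and let $z$ satisfy*
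$$\|x_n-z\|\le\varepsilon,\qquad R(z)\le(1-C_3\varepsilon)q_i\quad\text{for }n\le i<N.$$
*Then*
$$\|x_N-z\|^2+\frac12\sum_{i=n}^{N-1}\|s_i\|^2\le(1+\eta)\varepsilon^2. \tag{3.11}$$

*Proof.* We use induction on $N-n$, simultaneously for all $n$, $z$ and $\varepsilon$. The case $N=n$ is trivial, so let $N>n$. By the induction hypothesis $\|x_i-z\|\le2\varepsilon$ for $n\le i<N$. Hence Lemma 3.2 applies at all these indices.

*Step 1: decomposition into excursions.* Put $i_0=n$. Given $i_k<N$, set
$$\ell_k=\|s_{i_k}\|\le3\varepsilon,\qquad e_k=C_2\ell_k^2\le\min\{\varepsilon,\ell_k/18\},\qquad\omega_k=\omega(R_{i_k}/\varepsilon).$$
Lemma 3.1 and (3.5) provide a point $z_k$ with
$$\|x_{i_k+1}-z_k\|\le e_k,\qquad R(z_k)\le(1+C_2\ell_k)q_{i_k}. \tag{3.12}$$
Let $i_{k+1}$ be the first index $i$ with $i_k<i<N$ and $R(z_k)>(1-C_3e_k)q_i$. If there is none, let $i_{k+1}=N$. The construction ends with $i_{J+1}=N$ for some $J\ge0$.

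The induction hypothesis applies to $x_{i_k+1},\dots,x_{i_{k+1}}$, the point $z_k$ and the radius $e_k$. It gives
$$\|x_{i_{k+1}}-z_k\|\le2e_k,\qquad\sum_{i_k<i<i_{k+1}}\|s_i\|^2\le4e_k^2. \tag{3.13}$$
Thus $\|x_{i_{k+1}}-x_{i_k+1}\|\le3e_k$, while $\|x_{i_k+1}-z\|\le5\varepsilon$. Together with (3.10), this yields
$$\|x_{i_{k+1}}-z\|^2+\frac12\sum_{i_k\le i<i_{k+1}}\|s_i\|^2\le\|x_{i_k}-z\|^2-\frac12\ell_k^2+41\varepsilon e_k+8\varepsilon^2\omega_k\ell_k .$$
By (3.8) we have $41\varepsilon e_k\le\ell_k^2/2$. Summing over $k$ shows that the left side of (3.11) is at most
$$\varepsilon^2+8\varepsilon^2\sum_{k=0}^J\omega_k\ell_k. \tag{3.14}$$

*Step 2: the lengths $\ell_k$.* We bound each length by the change in the target residual, in the spirit of Moreau's estimate for the sweeping process [17]. Put $d_k=q_{i_k}-R(z)$, so that $d_k\ge C_3\varepsilon q_{i_k}$. Fix $k<J$ and write $j=i_{k+1}$, $q=q_{i_k}$ and $p=2C_2\ell_kq$. Then
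$$p\le q,\qquad p\le\frac{\ell_kd_k}{36\varepsilon}.$$
By the definition of $j$ and (3.12), $(1-C_3e_k)q_j<(1+C_2\ell_k)q$. Since $C_3e_k\le C_2\ell_k/2\le1/4$, it follows that
$$q_j\le q+p\le2q. \tag{3.15}$$

Apply Assumption 3.1(c) to $x_j$ and $z_k$. Their distance is at most $2e_k$ by (3.13), and $\|F(z_k)-F(x_j)\|\le R(z_k)+R_j\le4q/\mu$. We obtain $h'$ with
$$\|h'\|\le3e_k,\qquad\|g_j-A_jh'\|\le R(z_k)+C_2e_kq\le q+p=q_j+P,$$
where $P=d_k+p-d_{k+1}\ge0$ by (3.15). On the other hand, (3.9) gives $\|g_j-A_jh_j\|\le q_j-d_{k+1}/2$. Therefore $(1-\theta)h'+\theta h_j$ is feasible in (3.4) at the index $j$ when $\theta=P/(P+d_{k+1}/2)$. The denominator is at least $d_k/2$, so
$$\theta\le2\Big(1-\frac{d_{k+1}}{d_k}\Big)+\frac{2p}{d_k}\le2\log\frac{d_k}{d_{k+1}}+\frac{\ell_k}{18\varepsilon}.$$
The minimality of $s_j$ now gives
$$\ell_{k+1}\le3e_k+3\varepsilon\theta\le\frac13\ell_k+6\varepsilon\log\frac{d_k}{d_{k+1}}. \tag{3.16}$$

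*Step 3: summation.* The function $W(t)=\omega((R(z)+t)/(\mu\varepsilon))$ is nondecreasing, and $\omega_k=W(d_k)$. Whichever of $d_k,d_{k+1}$ is larger, we therefore have
$$\omega_{k+1}\log\frac{d_k}{d_{k+1}}\le\int_{d_{k+1}}^{d_k}W(t)\frac{dt}t .$$
Also $\omega_{k+1}\le2\omega_k$ by (3.15). Multiplying (3.16) by $\omega_{k+1}$ and summing, we find
$$\frac13\sum_{k=0}^J\omega_k\ell_k\le3C_0\varepsilon+6\varepsilon\int_{d_J}^{d_0}W(t)\frac{dt}t .$$
Here $d_J\ge C_3\varepsilon R(z)$ and $d_0\le R_n-R(z)\le C_1\varepsilon$. For $t\le R(z)$ we use $W(t)\le C_0$, and for $t\ge R(z)$ we use $W(t)\le\omega(2t/(\mu\varepsilon))$. The integral is thus at most
$$C_0\log\frac1{C_3\varepsilon}+\int_0^{2C_1/\mu}\omega(t)\frac{dt}t .$$
Consequently (3.14) is at most $\varepsilon^2\big(1+C\varepsilon\log\frac1{C_3\varepsilon}\big)$, where $C$ depends only on $C_0,C_1,\omega,\mu$. Choosing $\varepsilon_1$ small in terms of these quantities, $\rho$ and $\eta$ closes the induction. $\square$

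We now fix $t_0=\mu/8$ and a number $0<\eta\le1$ with
$$(1+\eta)\big(1+t_0^2+(1+t_0)^2\big)<2(1+t_0)^2. \tag{3.17}$$
This is possible because the two sides differ by $2t_0$ when $\eta=0$. Let $\varepsilon_1$ be the corresponding radius from Lemma 3.3.

**LEMMA 3.4.** *Let Assumption 3.1 hold. Let $\|x_0-x^\dagger\|\le\varepsilon_0$, where $0<5\varepsilon_0\le\varepsilon_1$ and $C_3\varepsilon_0\le1-1/(\mu\tau)$. Then for every $\delta\ge0$ the iterates are defined up to the stopping index, and each problem (3.4) has a strictly feasible point. Moreover*
$$\|x_n-x^\dagger\|\le2\varepsilon_0,\qquad\sum_{n<n_\delta}R_n^2\le\Big(\frac{2C_1\varepsilon_0}{1-\mu}\Big)^2 .$$
*In particular $n_\delta=O(\delta^{-2})$ for $\delta>0$.*

*Proof.* Before termination, $R(x^\dagger)\le\delta\le q_n/(\mu\tau)\le(1-C_3\varepsilon_0)q_n$. If $x_0,\dots,x_n\in B_{\rho/2}$ are defined, then Lemma 3.3 with $z=x^\dagger$ gives $\|x_n-x^\dagger\|\le2\varepsilon_0$. If the iteration does not stop at $n$, Lemma 3.2 shows that $x_{n+1}$ is defined and lies within $5\varepsilon_0<\rho/2$ of $x^\dagger$. This proves the first assertions by induction. Finally, (3.11) gives $\sum\|s_n\|^2\le4\varepsilon_0^2$, and (3.5) gives $(1-\mu)R_n\le C_1\|s_n\|$. $\square$

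## 4. Convergence analysis.

We now write $x_n$ for the iterates with exact data and $x_n^\delta$ for those with noisy data. Let $n_*\le\infty$ be the stopping index for $\delta=0$. If it is finite, we put $x_n=x_{n_*}$ for $n>n_*$.

**LEMMA 4.1.** *Under the conditions of Lemma 3.4, with $\varepsilon_0$ sufficiently small, $x_n$ converges to a solution $x_*$ of (1.1).*

*Proof.* We may assume $n_*=\infty$. Since $R_n\to0$, there are infinitely many indices $N$ with $R_N<R_i$ for all $i<N$. Choose a subsequence of these indices along which $x_N\rightharpoonup x_*$ and $\|x_N-x_*\|\to\lambda$. Then $\lambda\le4\varepsilon_0$, and we will show that $\lambda=0$.

Take $n<N<N'$ in the subsequence with $R_{N'}\le t_0R_N$, and put $v=x_N-x_{N'}$. Then $\|v\|\le4\varepsilon_0$. Assumption 3.1(c), applied to $x_{N'}$ and $x_N$, gives $h$ with
$$\|v-h\|\le C_0\|v\|^2,\qquad0<\|A_{N'}h\|\le(1+4C_0\varepsilon_0)(R_N+R_{N'}).$$
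Lemma 3.1 with $x=x_{N'}$ and $s=-t_0h$ then provides $z$ such that
$$\|z-x_{N'}+t_0v\|\le C_0\|v\|^2,\qquad R(z)\le R_{N'}+2t_0(R_N+R_{N'})\le\tfrac12\mu R_N .$$
Hence $\|x_n-z\|\le5\varepsilon_0$, and $R(z)\le q_i/2$ for all $i<N$. Lemma 3.3 yields $\|x_N-z\|\le\sqrt{1+\eta}\,\|x_n-z\|$, and so
$$(1+t_0)\|v\|-C_0\|v\|^2\le\sqrt{1+\eta}\,\Big(\|x_n+t_0x_N-(1+t_0)x_{N'}\|+C_0\|v\|^2\Big).$$
Let $N'\to\infty$, then $N\to\infty$, then $n\to\infty$. By weak convergence the inner products between $x_n-x_*$, $x_N-x_*$ and $x_{N'}-x_*$ disappear in the limit. We obtain
$$\sqrt2(1+t_0)\lambda-2C_0\lambda^2\le\sqrt{1+\eta}\,\Big(\lambda\sqrt{1+t_0^2+(1+t_0)^2}+2C_0\lambda^2\Big).$$
By (3.17) this forces $\lambda=0$ when $\varepsilon_0$ is small.

Thus $x_N\to x_*$ along the subsequence, and $F(x_*)=y$. Lemma 3.3 with $z=x_*$ gives $\|x_i-x_*\|\le2\|x_N-x_*\|$ for all $i\ge N$, so the whole sequence converges. $\square$

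**LEMMA 4.2.** *Under the conditions of Lemma 3.4, let $n\le n_*$ be a fixed integer. Then $n\le n_\delta$ for small $\delta$, and $x_n^\delta\to x_n$ as $\delta\to0$.*

*Proof.* This is clear for $n=0$. Suppose it holds for some $n<n_*$. Then $g_n^\delta\to g_n\ne0$, so $n<n_\delta$ for small $\delta$. Also $A_n^\delta\to A_n$ in norm.

Let $h$ be strictly feasible for the exact problem (3.4). For each $0<\theta\le1$, the vector $(1-\theta)s_n+\theta h$ is feasible for the noisy problem when $\delta$ is small. Hence $\limsup\|s_n^\delta\|\le\|s_n\|$. Every weak cluster point of $s_n^\delta$ is feasible for the exact problem and therefore equals $s_n$. It follows that $s_n^\delta\to s_n$ in norm. $\square$

**THEOREM 4.3.** *Let Assumption 3.1 hold, and let $0<\mu<1$ and $\tau>1/\mu$. There is $\varepsilon_0>0$ such that, whenever $\|x_0-x^\dagger\|\le\varepsilon_0$, the scheme is well defined and terminates for all $\delta>0$ and all data satisfying (3.1). Its iterates stay within $2\varepsilon_0$ of $x^\dagger$, and $x_{n_\delta}^\delta$ converges to a solution of (1.1) as $\delta\to0$.*

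*Proof.* By Lemma 3.4, only the convergence remains to be shown. Given $0<\varepsilon\le\varepsilon_0$, choose $n\le n_*$ with $\|x_n-x_*\|<\varepsilon$. For small $\delta$, Lemma 4.2 gives $n\le n_\delta$ and $\|x_n^\delta-x_*\|\le\varepsilon$. As in Lemma 3.4, $R(x_*)\le\delta\le(1-C_3\varepsilon)q_i$ for $i<n_\delta$. Lemma 3.3 then gives $\|x_{n_\delta}^\delta-x_*\|\le2\varepsilon$. $\square$

## 5. Backward parabolic problems.

We return to $F(x)=u(T)$, where $u$ solves (1.2) and $L$ is as in Section 2. We take $\mathcal X=H_m$ with $m\ge1$. Solutions are sought in
$$\mathcal W=\{u\in L^2(0,T;H_{m+1}):u'\in L^2(0,T;H_{m-1})\}\subset C([0,T];H_m).$$

**ASSUMPTION 5.1.** (a) The map $f:H_m\to H_{m-1}$ is of class $C^3$, and (1.2) with $x=x^\dagger$ has a solution $u^\dagger\in\mathcal W$. The Banach space $\mathcal Y$ contains $H_m$, and $C^{-1}|w|_{-m}\le\|w\|_{\mathcal Y}\le C|w|_m$ for $w\in H_m$.

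(b) There are $0\le\vartheta<1$ and a neighborhood $\mathcal U\subset H_m$ of the trajectory of $u^\dagger$ such that, for $u,\bar u\in\mathcal U$,
$$|f(\bar u)-f(u)-f'(u)(\bar u-u)|_0\le C|\bar u-u|_0^{2-\vartheta}|\bar u-u|_m^{\vartheta}.$$

(c) For $u\in\mathcal U$ we have $f'(u)=S(u)+K(u)$. Here $S(u)$, $K(u)$ and the formal adjoint $K(u)^*$ are bounded from $H_1$ to $H_0$ and depend continuously on $u$. The pairs $(S,K)$ and $(S,K^*)$ satisfy (2.3) with fixed constants obeying (2.4).

In each of the following examples $H_m\subset L^\infty$, so $\mathcal Y=L^r$ is allowed for all $1\le r\le\infty$. Part (b) follows from the Gagliardo-Nirenberg inequalities.

*Reaction-diffusion systems.* Let $u_t=\mathsf D\Delta u+g(u)$, with $\mathsf D$ a positive diagonal matrix and $g$ smooth. Take $L=I-\mathsf D\Delta$ on the torus $\mathbb T^d$, with $m\ge1$ and $m>d/2$. Alternatively, take $m=2$ on a smooth bounded domain in dimension $d\le3$, with Neumann conditions, or with Dirichlet conditions if $g(0)=0$. The remainder in (b) is at most $C\|\bar u-u\|_{L^4}^2$, so $\vartheta=d/(2m)$. Since $f'(u)$ is bounded on $L^2$, we may take $S=0$ and $\sigma=\kappa=0$. Hence $T$ is restricted only by the existence of $u^\dagger$.

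*The Kuramoto-Sivashinsky equation.* Let $u_t+u_{\xi\xi\xi\xi}+u_{\xi\xi}+uu_\xi=0$ on a circle. Take $L=\partial_\xi^4+\partial_\xi^2+2$ and $m=1$, so that $\mathcal X$ is the Sobolev space $H^2$. Then $\vartheta=3/4$ and $S=0$. The operator $f'(u)$ is of first order, so $\kappa$ can be taken arbitrarily small. Every $T$ is allowed.

*The Navier-Stokes equations.* On divergence-free fields on $\mathbb T^d$ take $L=I-\nu\Delta$ and $f(u)=u-\mathbb P(u\cdot\nabla u)$, where $\mathbb P$ is the Leray projection. Let $m>d/2+1$. With $v=\bar u-u$, the remainder is at most $\|v\|_{L^\infty}\|\nabla v\|_{L^2}$, so $\vartheta=(d/2+1)/m$. Put $S(u)w=-\mathbb P(u\cdot\nabla w)$. Then $K(u)$ is bounded on $L^2$, and
$$(S(u)w,Lw)=-\nu\sum_{i,j,k}\int\partial_ku_j\,\partial_jw_i\,\partial_kw_i .$$
Thus (c) holds with $\kappa=0$ under condition (1.5), in which matrices carry the spectral norm.

We next record some consequences of Assumption 5.1. Let $P(t):H_m\to H_{m-1}$ be uniformly bounded. Then solutions of $w'+Lw=Pw+p$ satisfy
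$$\frac d{dt}|w|_m^2+|w|_{m+1}^2\le C|w|_m^2+2|p|_{m-1}^2. \tag{5.1}$$
By this estimate and [16], the linearization of (1.2) is an isomorphism from $\mathcal W$ onto $L^2(0,T;H_{m-1})\times H_m$. The implicit function theorem shows that $x\mapsto u$ is $C^3$ near $x^\dagger$. For small $\rho$, Assumption 3.1(a),(b) therefore holds. We may also assume that, for $x\in B_\rho$, each $u(t)$ lies in a ball about $u^\dagger(t)$ that is contained in $\mathcal U$ and on which $f'$ and $f''$ are bounded, uniformly in $t$.

Let $u,\bar u$ be the solutions with initial values $x,\bar x\in B_\rho$. Their difference $v=\bar u-u$ solves
$$v'+Lv=\Big(\int_0^1f'(u+\theta v)\,d\theta\Big)v,$$
which has the form (2.2). By Lemma 2.1, $F$ is injective on $B_\rho$.

Let $U(t,t')$ be the evolution operator of $w'+Lw=f'(u)w$, so that $F'(x)=U(T,0)$. For solutions of this equation, and also for $w=v$, (5.1) and interpolation give
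$$\frac d{dt}|w|_m^2+\lambda|w|_m^2\le C(1+\lambda)^{m+1}|w|_0^2\qquad\text{for all }\lambda>0. \tag{5.2}$$
From now on $T',a,a_1,b$ are the constants of Lemma 2.1. Take $\lambda=(m+1)/(t-T')$ in (5.2), multiply by $(t-T')^{m+1}$ and integrate. By density we obtain
$$|U(T,T')w|_m\le C|w|_0,\qquad w\in H_0. \tag{5.3}$$
All constants here and below are independent of $x,\bar x\in B_\rho$.

**LEMMA 5.1.** *Let Assumption 5.1 hold. Let $\Lambda\ge1$, $|\bar x-x|_m\le M$ and $\|F(\bar x)-F(x)\|\le Me^{-\Lambda}$. Then*
$$\Lambda^{m/2}|v(t)|_0+|v(t)|_m\le CMe^{-a\Lambda t},\qquad0\le t\le T.$$

*Proof.* We may assume $v\ne0$. Dividing $v$ by $M$, we may also assume $M=1$. We use Lemma 2.1 with $T_1=T$.

If $|v(T)|_0\ge e^{-\Lambda}$, then $D\le\Lambda$, and (2.5) gives $Q(v(T))\le C\Lambda$. Since $|v(T)|_{-m}\le Ce^{-\Lambda}$, (2.1) shows that in either case
$$|v(T)|_0\le C\Lambda^{m/2}e^{-\Lambda}.$$
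If $|v(0)|_0\ge\Lambda^{-m/2}$, it follows that $D\ge\Lambda-m\log\Lambda-C$, and (2.5) gives $\Lambda\le CQ(v(0))$. By (2.1) we have in either case $|v(0)|_0\le C\Lambda^{-m/2}$. Now (2.6) yields
$$|v(t)|_0\le C|v(0)|_0^{1-a_1t}|v(T)|_0^{a_1t}\le C\Lambda^{-m/2}(\Lambda^me^{-\Lambda})^{a_1t}\le C\Lambda^{-m/2}e^{-a\Lambda t}.$$
The bound for $|v(t)|_m$ follows by integrating (5.2) with $\lambda=3a\Lambda$. $\square$

**LEMMA 5.2.** *Assumption 5.1 implies Assumption 3.1(c) with*
$$\omega(t)=C\big(\log(e^\beta+1/t)\big)^{-\beta},\qquad\beta=1+(1-\vartheta)m/2>1.$$

*Proof.* This function, with $\omega(0)=0$, is bounded and has the required monotonicity and integrability properties. Let $x\ne\bar x$ and put
$$M=|\bar x-x|_m,\qquad\alpha=\|F(\bar x)-F(x)\|/M>0,\qquad E=F(\bar x)-F(x)-F'(x)(\bar x-x).$$
It suffices to find $k$ with $|k|_m\le\omega(\alpha)M^2$ and $\|E-F'(x)k\|\le C\alpha M^2$, for then $h=\bar x-x+k$ satisfies (3.2) and (3.3). If $\alpha>1/e$, we take $k=0$. So let $\Lambda=\log(1/\alpha)\ge1$.

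With $p=f(\bar u)-f(u)-f'(u)v$, Duhamel's formula reads
$$E=\int_0^{T'}U(T,t)p(t)\,dt+\int_{T'}^TU(T,t)p(t)\,dt=:E_1+E_2.$$
By Assumption 5.1 and Lemma 5.1,
$$|p(t)|_0\le CM^2\Lambda^{-(2-\vartheta)m/2}e^{-2a\Lambda t},\qquad|p(t)|_{m-1}\le CM^2e^{-2a\Lambda t}. \tag{5.4}$$
Since $2aT'>bT'>1$, (5.1) gives $\|E_2\|\le C|E_2|_m\le C\alpha M^2$.

We treat $E_1$ by duality. For $\psi_1\in H_0$ let $\psi(t)=U(T',t)^*\psi_1$, the adjoint being taken in $H_0$. We claim that
$$|\psi(t)|_0\le C\Lambda^{m/2}e^{b\Lambda t}\big(|\psi(0)|_{-m}+\alpha|\psi_1|_0\big),\qquad0\le t\le T'. \tag{5.5}$$
By density and homogeneity we may assume that $\psi_1\in H_1$ and that the bracket equals $1$. The function $w(t)=\psi(T'-t)$ solves an equation (2.2) with operators $-S$ and $K^*$, so Lemma 2.1 applies with $T_1=T'$.

If $|\psi(0)|_0\ge1$, then $D\le\Lambda$ and $Q(\psi(0))\le C\Lambda$. By (2.1), in either case $|\psi(0)|_0\le C\Lambda^{m/2}$. For $bt\le1$, the second estimate in (2.6) gives
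$$|\psi(t)|_0\le C|\psi(0)|_0^{1-bt}|\psi_1|_0^{bt}\le C\Lambda^{m/2}e^{b\Lambda t}.$$
For $bt>1$ we use $|\psi(t)|_0\le C|\psi_1|_0\le Ce^\Lambda$. This proves (5.5).

Now let $\varphi\in\mathcal Y^*$. By (5.3), the functional $w\mapsto\langle\varphi,U(T,T')w\rangle$ is represented by some $\psi_1\in H_0$ with $|\psi_1|_0\le C\|\varphi\|$. For this choice $|\psi(0)|_{-m}=\|F'(x)^*\varphi\|$. Using (5.4), (5.5) and $b<2a$, we obtain
$$\langle\varphi,E_1\rangle=\int_0^{T'}(\psi(t),p(t))\,dt\le c_*\big(\|F'(x)^*\varphi\|+\alpha\|\varphi\|\big),\qquad c_*=CM^2\Lambda^{-\beta}.$$
The right side is the support function of the convex set
$$\{F'(x)k+\tilde y:\ |k|_m\le c_*,\ \|\tilde y\|\le\alpha c_*\}.$$
By the Hahn-Banach theorem, $E_1$ lies in its closure. Hence there is $k$ with $|k|_m\le c_*$ and $\|E_1-F'(x)k\|\le2\alpha c_*$. Together with the bound for $E_2$, this completes the proof. $\square$

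We can now state the main result.

**THEOREM 5.3.** *Let Assumption 5.1 hold, and let $0<\mu<1$ and $\tau>1/\mu$. There is $\varepsilon_0>0$ such that the following holds whenever $|x_0-x^\dagger|_m\le\varepsilon_0$. For all $\delta>0$ and all data with $\|y^\delta-u^\dagger(T)\|_{\mathcal Y}\le\delta$, the regularizing Levenberg-Marquardt scheme is well defined and stops after finitely many steps. As $\delta\to0$,*
$$|x_{n_\delta}^\delta-x^\dagger|_m\to0\qquad\text{and}\qquad|x_{n_\delta}^\delta-x^\dagger|_l=O\big(|\log\delta|^{-(m-l)/2}\big)\quad\text{for }0\le l<m.$$

*Proof.* Theorem 4.3 applies by Lemma 5.2, and the limit is $x^\dagger$ because $F$ is injective on $B_\rho$. We have $|x_{n_\delta}^\delta-x^\dagger|_m\le2\varepsilon_0$ and $\|F(x_{n_\delta}^\delta)-y\|\le(\tau+1)\delta$. Apply Lemma 5.1 at $t=0$ with $M=2\varepsilon_0$ and $\Lambda=\log(M/((\tau+1)\delta))$. This gives the rate for $l=0$, and interpolation gives the other cases. $\square$

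The next result shows that no method has a better order uniformly on a ball of $H_m$. It also rules out Hölder stability. Its spectral hypothesis holds in all three examples, by Weyl's law.

**PROPOSITION 5.4.** *Let Assumption 5.1 hold. Suppose that $L$ has an orthonormal eigenbasis $\phi_j$ with eigenvalues $\lambda_j\uparrow\infty$, and that $\lambda_{j+1}/\lambda_j$ is bounded. Let $0\le l<m$ and let $\varepsilon>0$ be small. Then there is $c>0$ such that, for all small $\delta$, some $z$ satisfies*
$$|z-x^\dagger|_m\le2\varepsilon,\qquad\|F(z)-y\|\le\delta,\qquad|z-x^\dagger|_l\ge c|\log\delta|^{-(m-l)/2}.$$

*Proof.* Let $j$ be the first index with $\lambda_j\ge C'|\log\delta|$, where $C'$ is a large constant. Let $U$ be the evolution operator associated with $u^\dagger$. By counting dimensions, there is $s\in\operatorname{span}\{\phi_1,\dots,\phi_j\}$ with $|s|_m=\varepsilon$ such that $w(t)=U(t,0)s$ satisfies $w(T)\perp\phi_1,\dots,\phi_{j-1}$.

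Then $Q(w(T))\ge\lambda_j$, so $D\ge\lambda_j/C-1$ by (2.5). For $C'$ large, (5.3) and (2.6) give
$$0<\|F'(x^\dagger)s\|\le C|w(T')|_0\le C\varepsilon e^{-a_1T'D}\le\delta/2.$$
Lemma 3.1 provides $z$ with $\|F(z)-y\|\le\delta$ and $|z-x^\dagger-s|_m\le\varepsilon/2$. The projection of $z-x^\dagger$ onto $\operatorname{span}\{\phi_1,\dots,\phi_j\}$ has $H_m$ norm at least $\varepsilon/2$. Hence $|z-x^\dagger|_l\ge\frac\varepsilon2\lambda_j^{-(m-l)/2}$. Since $\lambda_j=O(|\log\delta|)$, the assertion follows. $\square$

Finally we verify the remaining claims of the introduction.

**PROPOSITION 5.5.** *Consider $u_t=u_{\xi\xi}+u^2$ on $\mathbb R/2\pi\mathbb Z$ with $x^\dagger=0$ and $m\ge1$. Let $\mathcal Y$ be any space allowed in Assumption 5.1(a). On every ball about $x^\dagger$, condition (1.4) fails for all $\eta<1$, and the range of $F'(x)$ is not constant.*

*Proof.* Let $\bar x=\epsilon\cos j\xi$ with $\epsilon=cj^{-m}$, where $c$ is so small that $\bar x$ lies in the ball. Then $F(0)=0$ and $\|F'(0)\bar x\|\le Ce^{-j^2T}$. For large $j$ the solution is bounded by $2\epsilon$, and so it equals $e^{-j^2t}\bar x+O(\epsilon^2)$ uniformly. The mean of $u(T)$ is the time integral of the mean of $u^2$, and is therefore at least $c'\epsilon^2j^{-2}$. Hence $\|F(\bar x)\|\ge c''j^{-2m-2}$. For large $j$ this contradicts the inequality $(1-\eta)\|F(\bar x)\|\le\|F'(0)\bar x\|$ implied by (1.4).

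Next let $x=\epsilon\cos\xi$ with small $\epsilon>0$. Picard iteration shows that all Fourier coefficients $\hat u_j(t)$ are nonnegative. Thus $\hat u_1(t)\ge\frac\epsilon2e^{-t}$, and for $j\ge2$,
$$\hat u_j(t)\ge\int_0^te^{-j^2(t-t')}\hat u_1(t')\hat u_{j-1}(t')\,dt'.$$
Let $m_j$ be the minimum of $\hat u_j$ on $[T-T/j,T]$. Restricting the integral to $[t-T/j^2,t]$ gives $m_j\ge(1-e^{-T})m_1m_{j-1}/j^2$. Hence $\hat u_j(T)\ge c^j/(j!)^2$ for some $c>0$.

By translation invariance, $\partial_\xi u(T)=F'(x)\partial_\xi x$ lies in the range of $F'(x)$. It does not lie in the range of $F'(0)$, whose elements have Fourier coefficients $O(e^{-j^2T})$. $\square$
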